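# Multipath Channels with Discrete Fading: Bounded Capacity and Pre-Log

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-coherent multipath channels with infinitely many paths, without assuming that the fading has a density. Each path gain is the product of a stationary fading process and a static amplitude of bounded density that the transmitter does not know. The path variances $\alpha_\ell$ are log-convex and $O(\ell^{-\gamma})$ for some $\gamma>1$. For discrete fading of finite entropy and positive erasure entropy, capacity is shown to be bounded in the signal-to-noise ratio if, and only if, $\sum_\ell\log^2(\alpha_\ell/\alpha_{\ell+1})<\infty$. Otherwise it has the order of this sum taken over the paths above the noise level. For $\alpha_\ell=\rho^\ell$ and memoryless fading of any nondegenerate law, the capacity pre-log is $\log(1/\rho)/(\log(1/\rho)+\eta)$, where $\eta\le\infty$ is the Shannon entropy of a fading sample.

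## I. Introduction

This paper asks when the echoes of past symbols put a ceiling on the capacity of a non-coherent fading channel. With a single path there is no ceiling. Capacity grows double-logarithmically in the signal-to-noise ratio (SNR) for regular fading [3], and it can grow logarithmically for predictable Gaussian fading [4].

With infinitely many paths, Koch and Lapidoth [1] showed that capacity is bounded if the variances of the path gains satisfy $\liminf\alpha_{\ell+1}/\alpha_\ell>0$. They later showed that it is unbounded if the variances decay faster than exponentially [2]. Related ceilings arise in large Rayleigh-fading networks [5], [6]. The proof in [1] requires a lower bound on the differential entropy rates of the normalized path gains. It therefore does not cover finite-state fading [7], such as paths that are either blocked or clear.

We show that for such fading the threshold between bounded and unbounded capacity moves from $\alpha_\ell=2^{-\ell}$ to $\alpha_\ell=2^{-\sqrt\ell}$. In the model below we find a necessary and sufficient condition for bounded capacity, and the order of growth when the condition fails. For geometric variances and memoryless fading we also find the pre-log. To our knowledge, none of these was known.

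The pre-log compares an entropy with a contraction rate, as do results on Bernoulli convolutions and their randomly perturbed versions [8]. Our entropy estimates use the averaging argument of projection theorems [9], which is also behind the aligned-image-set bounds of [10]. From [1] we take the observation that a power level which cannot fall quickly carries little information.

### A. Channel Model

The time-$k$ output produced by the complex inputs $x_1,\dots,x_k$ is
$$Y_k=\sum_{j=1}^kH_k^{(k-j)}x_j+Z_k,\qquad H_k^{(\ell)}=\sqrt{\alpha_\ell}\,A_\ell\,G_k^{(\ell)}.\tag{1}$$
The following three families are independent of each other and of the inputs.

- The noise samples $Z_k$ are independent and identically distributed (IID) standard complex Gaussians.
- The static amplitudes $\mathbf A=(A_0,A_1,\dots)$ are IID, have a bounded density on $\mathbb C$, and satisfy $\mathsf E|A_0|^2=1$. They may be Gaussian, or confined to an arbitrarily small disc.
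- The fading processes $\{G_k^{(\ell)}\}_{k\in\mathbb Z}$, $\ell\ge0$, are independent copies of a stationary process $\{G_k\}$ with $\mathsf E|G_0|^2=1$.

We assume $\mathsf E[A_0]\,\mathsf E[G_0]=0$. As in [1], the path gains are then independent, zero-mean, stationary processes of variances $\alpha_\ell$.

Logarithms are to base 2. We take $\alpha_0=1$ and $\alpha_\ell>0$, and we write
$$a_\ell=\log\frac1{\alpha_\ell},\qquad \chi_\ell=\log\frac{\alpha_\ell}{\alpha_{\ell+1}}.$$
Throughout we assume that
$$\chi_0\ge\chi_1\ge\cdots\qquad\text{and}\qquad\sum_\ell\alpha_\ell^{\,s}<\infty\ \text{ for some }0<s<1.\tag{2}$$
Thus $a_\ell$ is increasing, concave, and subadditive. Geometric, stretched-exponential, and summable power-law profiles satisfy (2). Every profile satisfying (2) meets the decay condition of [1].

Let $\mu$ be the conditional law of $G_0$ given $\{G_k\}_{k\ne0}$. The *erasure entropy* (cf. [11]) of the fading is
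$$\eta=\mathsf E\big[-\log\mu(\{G_0\})\big]\in[0,\infty].$$
It is positive unless $G_0$ is a function of the other samples. For example, it is positive for a Markov chain on two or more values with positive transition probabilities. For IID fading it equals the Shannon entropy $\mathbb H(G_0)$, which is infinite if $G_0$ is not discrete.

### B. Channel Capacity

Both terminals know the statistics of the path gains, and neither knows their realization. Following [1], we set
$$C(\mathrm{SNR})=\liminf_{n\to\infty}\frac1n\sup I(X_1^n;Y_1^n),$$
where the supremum is over input laws with $\sum_k\mathsf E|X_k|^2\le n\,\mathrm{SNR}$. Our upper bounds also hold for the limit superior. Like [1], we do not claim a coding theorem.

### C. Main Result

Define
$$\mathcal E(\mathrm{SNR})=\sum_{\ell:\ \alpha_\ell\mathrm{SNR}\ge1}\log^2\frac{\alpha_\ell}{\alpha_{\ell+1}}.$$

**Theorem 1.** *For the channel of Section I-A there is a constant $K$, depending only on the channel statistics, such that the following holds for all $\mathrm{SNR}\ge1$.*

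*i) If $\eta>0$, then $C(\mathrm{SNR})\le K\,\mathcal E(\mathrm{SNR})+K$.*

*ii) If $\mathbb H(G_0)<\infty$, then $C(\mathrm{SNR})\ge\mathcal E(\mathrm{SNR})/K-K$.*

*In particular, if both conditions hold, then*
$$\Big(\sup_{\mathrm{SNR}>0}C(\mathrm{SNR})<\infty\Big)\iff\Big(\sum_{\ell=0}^\infty\log^2\frac{\alpha_\ell}{\alpha_{\ell+1}}<\infty\Big).$$

For example, let both conditions hold and let $\alpha_\ell=2^{-\ell^\kappa}$. Then:

| Decay exponent | Capacity |
|---|---|
| $0<\kappa<1/2$ | bounded |
| $\kappa=1/2$ | $\Theta(\log\log\mathrm{SNR})$ |
| $1/2<\kappa\le1$ | $\Theta\big((\log\mathrm{SNR})^{2-1/\kappa}\big)$ |

Part i) does not require the fading to be discrete. Power-law profiles thus have bounded capacity for every fading process with $\eta>0$.

The squares can be understood as follows. Resolving the echo of one symbol costs the receiver a bounded number of bits per output. A burst of order $m$ symbols, sent $m$ bits above the earlier echoes, therefore carries of order $m^2$ bits. It can be repeated once its echoes have fallen by $m$ bits, and smaller bursts can be sent in the meantime.

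Section II proves Theorem 1. Section III determines the pre-log for geometric variances.

## II. Proof of Theorem 1

We write $M=\log\mathrm{SNR}$. The letter $K$ denotes finite positive constants that may change from line to line. They do not depend on $n$, the SNR, or the inputs. The terms $o(n)$ are for fixed SNR and are uniform over the input laws.

In Sections II-A to II-C we fix $0<\epsilon<\eta$.

### A. The Entropy of a Sum of Paths

Fix the inputs and put $w_{kj}=\alpha_{k-j}|x_j|^2$. For $B\subseteq\{1,\dots,k\}$ define
$$Y_k(B)=Z_k+\sum_{j\in B}H_k^{(k-j)}x_j,\qquad v_k(B)=1+\sum_{j\in B}w_{kj},$$
$$F_k(B)=\min_{B'\subseteq B}\big\{\log v_k(B')+\epsilon|B\setminus B'|\big\}.$$
Let $\mathbf G_{\ne k}$ denote the fading of all paths at all times other than $k$.

**Lemma 1.** $h\big(Y_k(B)\,\big|\,\mathbf A,\mathbf G_{\ne k}\big)\ge F_k(B)-K$.

*Proof.* Relabel the terms in $B$ so that their energies are $w_1\ge\dots\ge w_N$. Write the $i$-th term as $c_iA_iG_i$, with $|c_i|^2=w_i$. Let $\mu_i$ be the law of $G_i$ given $\mathbf G_{\ne k}$. The pairs $(\mu_i,G_i)$ are IID. Draw $G_i'\sim\mu_i$ conditionally independently, and let $\mathsf E'$ denote the average over these copies.

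With $\varphi$ the noise density, the conditional density of $Y_k(B)$ at the observed point is
$$\mathsf E'\Big[\varphi\Big(Z_k+\sum_ic_iA_i(G_i-G_i')\Big)\Big].$$
By [12], a sum of independent complex random variables with densities bounded by $b_i$ has a density bounded by $e/\sum_ib_i^{-1}$. Applying Jensen's inequality to the average over $(\mathbf A,Z_k)$, and using that $\varphi$ is bounded, we obtain
$$h\big(Y_k(B)\big|\mathbf A,\mathbf G_{\ne k}\big)\ge-\mathsf E\log\mathsf E'\Big[\frac K{1+\sum_iw_i|G_i-G_i'|^2}\Big].\tag{3}$$

Let $\lambda\ge1$, and let $U_i$ be the indicator of $|G_i-G_i'|>1/\lambda$. Choose $\nu\in\{0,\dots,N\}$ to minimize $\sum_{i\le\nu}(U_i-\lambda^{-2})$. All partial sums starting at $\nu+1$ are then nonnegative. Since $w_i$ is nonincreasing, summation by parts gives $\sum_{i>\nu}w_i(U_i-\lambda^{-2})\ge0$. Hence
$$1+\sum_iw_i|G_i-G_i'|^2\ge\lambda^{-4}\Big(1+\sum_{i>\nu}w_i\Big)\ge\lambda^{-4}\,2^{F_k(B)-\epsilon\nu}.\tag{4}$$
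We also have $\sum_{i\le\nu}(\lambda^{-1}-\lambda U_i)\ge0$, so
$$\mathsf E'[2^{\epsilon\nu}]\le\sum_{t=0}^N\prod_{i\le t}\mathsf E'\big[2^{\epsilon+1/\lambda-\lambda U_i}\big]\le\sum_{t=0}^N2^{\xi_1+\dots+\xi_t},$$
where
$$\xi_i=\epsilon+\frac1\lambda+\log\Big(2^{-\lambda}+\mu_i\{g:|g-G_i|\le1/\lambda\}\Big).$$
The $\xi_i$ are IID and bounded. By monotone convergence, $\mathsf E\xi_1\to\epsilon-\eta<0$ as $\lambda\to\infty$. We can thus fix $\lambda$ and $0<\beta\le1$ with $\mathsf E2^{\beta\xi_1}<1$. Then
$$\mathsf E\log\mathsf E'[2^{\epsilon\nu}]\le\frac1\beta\log\sum_{t\ge0}\big(\mathsf E2^{\beta\xi_1}\big)^t\le K.$$
Together with (3) and (4), this proves the lemma. ∎

### B. A General Upper Bound

The unary code shows that a nonnegative integer random variable has entropy at most one plus its mean. Consequently, random integers with $t_0=0$ and $t_k\ge t_{k-1}-\lceil\chi_0\rceil$ satisfy
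$$\mathbb H(t_1^n)\le Kn+\mathsf Et_n.\tag{5}$$

**Lemma 2.** *To each input sequence assign sets $B_k\subseteq\{1,\dots,k\}$ and a countably valued approximation $\hat x_1^n$ with $|x_j-\hat x_j|\le|x_j|$. Let*
$$\tau_k=1+\sum_{j\le k}\alpha_{k-j}|x_j-\hat x_j|^2.$$
*Then every input law that meets the power constraint satisfies*
$$I(X_1^n;Y_1^n)\le\mathbb H(\hat X_1^n)+\sum_{k=1}^n\mathsf E\Big[\log\big(\tau_k+v_k(B_k)\big)-F_k(B_k)\Big]+Kn+o(n).$$

*Proof.* We omit the indices of length-$n$ sequences. Let $t_k=\lceil\log\tau_k\rceil$ and $V=(\hat X,t)$. Since $\tau_k\ge2^{-\chi_0}\tau_{k-1}$ and $\mathsf E\tau_n\le1+n\,\mathrm{SNR}$, (5) gives $\mathbb H(V)\le\mathbb H(\hat X)+Kn+o(n)$.

Let $\tilde Z_k$ be $2^{t_k/2}$ times a fresh standard complex Gaussian, and put $\tilde Y=Y+\tilde Z$. Then
$$I(X;Y)\le\mathbb H(V)+I(X;\tilde Y|V,\mathbf A)+I(X;\tilde Z|\tilde Y,V,\mathbf A).\tag{6}$$

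The second term does not decrease if we also condition on the fading and on $Z$, because these are independent of $(X,\mathbf A)$. We can then subtract the response to $\hat X$ and divide by $2^{t_k/2}$. What remains is a signal of power at most one in unit Gaussian noise. The second term is thus at most $n$.

Since $\tilde Z$ is independent of $X$ given $(V,\mathbf A)$, the third term is at most $I(\tilde Z;\tilde Y|X,\mathbf A)$. Fix $X=x$, and let $\mathbf G^{\rm out}$ consist of all $G_k^{(k-j)}$ with $j\notin B_k$. These are independent of $\tilde Z$, so
$$
\begin{aligned}
I(\tilde Z;\tilde Y|\mathbf A)&\le h\big(\{Y_k(B_k)+\tilde Z_k\}_k\big|\mathbf A,\mathbf G^{\rm out}\big)-h\big(\{Y_k(B_k)\}_k\big|\mathbf A,\mathbf G^{\rm out}\big)\\
&\le\sum_k\Big[\log\big(\pi e(v_k(B_k)+2\tau_k)\big)-h\big(Y_k(B_k)\big|\mathbf A,\mathbf G_{\ne k}\big)\Big].
\end{aligned}
$$
In the last step we bounded the first entropy by that of a Gaussian. For the second we used the chain rule and conditioned further on $\mathbf G_{\ne k}$ and the past noise. The time-$k$ members of $\mathbf G^{\rm out}$ can then be dropped, as they belong to other paths. Lemma 1 completes the proof. ∎

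### C. Proof of Part i)

Let $B_k$ minimize $\log v_k(B)-\epsilon|B|$ over all $B\subseteq\{1,\dots,k\}$, and write $v_k=v_k(B_k)$. Then
$$F_k(B_k)=\log v_k.\tag{7}$$
Suppose that $N$ indices outside $B_k$ have $w_{kj}\le2^tv_k$, where $t\ge0$. Adding them to $B_k$ cannot lower the objective, so $\epsilon N\le\log(1+N2^t)$. Hence
$$\#\{j\le k:\ j\notin B_k,\ w_{kj}\le2^tv_k\}\le K(1+t).\tag{8}$$

*The approximation.* Define the nonnegative integers
$$f_j=\Big\lfloor\min_{j\le k\le n}(\log v_k+a_{k-j})\Big\rfloor,\qquad d_j=\big\lceil\log^+(|x_j|^22^{-f_j})\big\rceil.$$
Thus $d_j$ measures how far the echo of $x_j$ ever rises above $v_k$. By the subadditivity of $a_\ell$,
$$f_j\le f_{j'}+\lceil a_{j'-j}\rceil,\qquad j\le j'.\tag{9}$$
Moreover, $\mathsf Ef_n\le\log(1+n\,\mathrm{SNR})$.

Let $\hat x_j$ be a point of $2^{(f_j-d_j)/2}\,\mathbb Z[\mathrm i]$ nearest to $x_j$. Given $(f_j,d_j)$, it takes at most $K4^{d_j}$ values. By (5) and (9),
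$$\mathbb H(\hat X_1^n)\le3\sum_j\mathsf Ed_j+Kn+o(n).$$
We have $|x_j-\hat x_j|^2\le\min\{|x_j|^2,4^{f_j}/|x_j|^2\}$ and $\alpha_{k-j}2^{f_j}\le v_k$. Therefore
$$\tau_k\le1+\sum_{j\le k}\min\Big\{w_{kj},\frac{v_k^2}{w_{kj}}\Big\}\le v_k+Kv_k\sum_{t\ge0}(1+t)2^{-t}\le Kv_k,$$
where we used (8) for the indices outside $B_k$. Lemma 2 and (7) now give
$$I(X_1^n;Y_1^n)\le3\sum_j\mathsf Ed_j+Kn+o(n).\tag{10}$$

*Counting the inputs with a given $d_j$.* Let $m\ge4$ be a power of two. Put $\mathcal J_m=\{j:m\le d_j<2m\}$, and let $T_m$ be the least $T$ with $a_T>m/4$. Partition the plane of points $(j,\log|x_j|^2)$ into boxes that span $T_m$ time instants and have height $m/4$.

Each box contains at most $Km$ points with $j\in\mathcal J_m$. To see this, let $j$ be the latest of them, and let $k$ attain the minimum that defines $f_j$. Then $m-2<\log(w_{kj}/v_k)<2m$. For every earlier $j'$ in the box,
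$$|\log w_{kj'}-\log w_{kj}|\le m/4+a_{j-j'}\le m/2.$$
Hence $v_k<w_{kj'}\le2^{3m}v_k$. The first inequality forces $j'\notin B_k$, and (8) gives the claim.

We next count the boxes that contain such points. On a time interval $[j_0,j_1]$ of the partition, (9) gives
$$f_{j_0}-m/4\le f_j\le f_{j_1}+m/4.$$
The points of $\mathcal J_m$ in this interval thus meet at most $4(f_{j_1}-f_{j_0})/m+8$ boxes. By (9), the sum of $f_{j_1}-f_{j_0}$ over all intervals is at most $f_n+\lceil\chi_0\rceil\lceil n/T_m\rceil$. We conclude that
$$\sum_{j\in\mathcal J_m}d_j\le Km^2\Big(\frac n{T_m}+1+f_n\Big).\tag{11}$$

*Summing over $m$.* The power constraint gives $\sum_j\mathsf E2^{d_j}\le4n2^M$. Since $d\le2\cdot2^{d-M}$ for $d\ge2M$, the indices with $d_j>2M$ contribute at most $8n$ to $\sum_j\mathsf Ed_j$. Those with $d_j<4$ contribute at most $3n$. By (10) and (11),
$$C(\mathrm{SNR})\le K+K\sum_{4\le m\le2M}\frac{m^2}{T_m},$$
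where $m$ runs over powers of two.

Let $W=\#\{\ell\ge0:a_\ell\le M\}$, so that $\mathcal E(\mathrm{SNR})=\sum_{\ell<W}\chi_\ell^2$. Each $m$ in the sum has $T_m\le W$. If $2^i\le T_m<2^{i+1}$, then $m<4a_{T_m}\le8a_{2^i}$. Hence
$$\sum_m\frac{m^2}{T_m}\le K\sum_{2^i\le W}\frac{a_{2^i}^2}{2^i}\le K\sum_{\ell=1}^W\Big(\frac{a_\ell}\ell\Big)^2\le4K\sum_{\ell<W}\chi_\ell^2.$$
The second step holds because $a_\ell/\ell$ is nonincreasing. The third is Hardy's inequality [13, Thm. 326], applied to $a_\ell=\chi_0+\dots+\chi_{\ell-1}$. This proves Part i). ∎

### D. Proof of Part ii)

We may give $\mathbf A$ to the receiver. Indeed, conditioning on the fading and using the Gaussian bound together with Hadamard's and Jensen's inequalities yields
$$I(\mathbf A;Y_1^n|X_1^n)\le\sum_\ell\log(1+n\alpha_\ell\mathrm{SNR})=O(n^s).$$
Consequently
$$I(X_1^n;Y_1^n)\ge I(X_1^n;Y_1^n|\mathbf A)-o(n).\tag{12}$$

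*The power schedule.* If $W=1$ the claim is trivial. Otherwise let $r$ be the largest integer with $2^r<W$. Put $c_i=\chi_{2^i}$ for $0\le i\le r$, and $c_{r+1}=0$. Define
$$g_i=(1-s)(c_i-c_{i+1})\ge0,\qquad\sigma(k)=\sum_{i=0}^rg_i\big(2^i-(k\bmod2^i)\big).$$
For every $\ell\ge0$,
$$\sigma(k-\ell)-\sigma(k)\le\sum_ig_i\min\{\ell,2^i\}=\sum_{t=0}^{\ell-1}\ \sum_{i:2^i>t}g_i\le(1-s)a_\ell.\tag{13}$$
The same calculation with $\ell=2^r$ shows that $0\le\sigma(k)\le M$. The increments satisfy
$$J_k-\chi_0\le\sigma(k)-\sigma(k-1),\qquad\text{where }J_k=\sum_{i:\,2^i\mid k}2^ig_i.\tag{14}$$
By the triangle inequality in $\ell^2$,
$$\lim_{n\to\infty}\frac1n\sum_{k=1}^nJ_k^2\ge\sum_i2^ig_i^2\ge(1-s)^2(1-2^{-1/2})^2\sum_i2^ic_i^2\ge\frac{\mathcal E(\mathrm{SNR})-\chi_0^2}K.\tag{15}$$

*The rate.* Let the $X_k$ be independent circularly-symmetric Gaussians of variances $2^{\sigma(k)}$. Then
$$I(X_1^n;Y_1^n|\mathbf A)\ge\sum_kI_k,\qquad I_k=I(X_k;Y_k|X_1^{k-1},\mathbf A).$$
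Fix $1\le N\le k$. Conditioning on $G_k^{(0)},\dots,G_k^{(N-1)}$ increases $I_k$ by at most $N\,\mathbb H(G_0)$. After this conditioning, $Y_k$ is the sum of a known term, the signal $A_0G_k^{(0)}X_k$, and a disturbance uncorrelated with $X_k$. By (13) and (2), the mean power of the disturbance given $(A_0,G_k^{(0)})$ is at most
$$1+\sum_{\ell\ge N}\alpha_\ell2^{\sigma(k-\ell)}\le2^{\sigma(k-N)}\Big(1+\sum_\ell\alpha_\ell^{\,s}\Big)\le K2^{\sigma(k-N)}.$$

For large $K$, the event $\{|A_0G_k^{(0)}|^2\ge1/2,\ |A_0|\le K\}$ has probability $p>0$. For a Gaussian input, independent Gaussian noise is the worst uncorrelated disturbance. This and Jensen's inequality give
$$I_k\ge p\big(\sigma(k)-\sigma(k-N)\big)-N\,\mathbb H(G_0)-K.$$
The bound also holds for $N=0$. Put $c=\chi_0+\mathbb H(G_0)$. By (14), $I_k\ge Q_k-K$, where
$$Q_k=\max_{0\le N\le k}\ \sum_{k-N<j\le k}(pJ_j-c)=(Q_{k-1}+pJ_k-c)^+,\qquad Q_0=0.$$
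By (14) again, $Q_k\le M$.

This is the recursion of a queue, and we square it as in [14]. Since $((z-c)^+)^2\ge z^2-2cz$ for $z\ge0$,
$$Q_k^2\ge Q_{k-1}^2+p^2J_k^2-2c(Q_k+c).$$
Summing over $k$ yields
$$2c\sum_kQ_k\ge p^2\sum_kJ_k^2-2c^2n-M^2.$$
Part ii) now follows from (12) and (15). ∎

*Note.* Part ii) does not use the density of $A_\ell$, so it also holds for $A_\ell\equiv1$. Nor does it need exactly discrete fading. Suppose that each $G_k^{(\ell)}$ is perturbed by an independent zero-mean term of variance $\varsigma\le1$. At $\mathrm{SNR}=1/\varsigma$ this adds an uncorrelated disturbance of power at most $|A_0|^2+K$, and the proof is otherwise unchanged. Any ceiling of the perturbed channel is therefore at least $\mathcal E(1/\varsigma)/K-K$.

## III. Multipath Channels of Positive Pre-Log

Geometric variances are the main example of bounded capacity in [1]. By Theorem 1, discrete fading of finite entropy makes their capacity grow logarithmically. For memoryless fading we can give the exact slope.

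**Theorem 2.** *In the channel of Section I-A, let $\alpha_\ell=\rho^\ell$ with $0<\rho<1$, and let $\{G_k\}$ be IID and not constant. Then*
$$\lim_{\mathrm{SNR}\to\infty}\frac{C(\mathrm{SNR})}{\log\mathrm{SNR}}=\frac{\log(1/\rho)}{\log(1/\rho)+\mathbb H(G_0)},$$
*where the right-hand side is zero if $\mathbb H(G_0)=\infty$.*

For example, suppose each path has half the variance of its predecessor and is blocked with probability one half. Then the pre-log is $1/2$.

We write $\chi=\log(1/\rho)$ and recall that here $\eta=\mathbb H(G_0)$.

### A. Converse

Fix $0<\epsilon<\eta$, and put $L=\lceil M/(\chi+\epsilon)\rceil$ and $b=2^{\chi L}$. Define
$$\Phi(k,i)=\min_{B\subseteq\{1,\dots,k\}}\Big\{\log\Big(\rho^{-i}+\sum_{j\in B}\rho^{-j}|x_j|^2\Big)+\epsilon(k-|B|)\Big\}.$$

Let $B$ be a minimizer for $(k,i)$, and let $B'$ be one for $(k',i')$ with $k'\ge k$ and $i'\ge i$. By the minimality of $B$, adding $B\setminus B'$ to $B\cap B'$ raises the logarithm by at most $\epsilon|B\setminus B'|$. Adding the same indices to $B'$, with $i'$ in place of $i$, raises it by no more. Thus $B\cup B'$ is a minimizer for $(k',i')$. It follows that there is a largest minimizer $B(k,i)$ and that it increases with $k$ and $i$.

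We apply Lemma 2 with $B_k=B(k,k+L)$. Let $\mathcal U=\{j\le n:j\notin B_j\}$. For $j\in\mathcal U$, let $\hat x_j$ be a point of $\sqrt b\,\mathbb Z[\mathrm i]$ nearest to $x_j$. For the other $j$, let $\hat x_j=0$.

To describe $\hat X_1^n$, we spend one bit per index on $\mathcal U$. We then code each lattice point $z$ with probability proportional to $\exp(-|z|^2/(b2^{\epsilon L}))$. The normalizing sum is at most $K2^{\epsilon L}$, and $b2^{\epsilon L}\ge\mathrm{SNR}$. Hence
$$\mathbb H(\hat X_1^n)\le\epsilon L\,\mathsf E|\mathcal U|+Kn.\tag{16}$$

An index $j\notin\mathcal U$ lies in $B_k$ for all $k\ge j$. Therefore $\tau_k\le v_k(B_k)+b/(1-\rho)$, and
$$\log\big(\tau_k+v_k(B_k)\big)\le\Phi(k,k+L)-\chi k-\epsilon(k-|B_k|)+K.$$
By the definitions,
$$F_k(B_k)\ge\Phi(k,k)-\chi k-\epsilon(k-|B_k|).$$
The $k$-th summand in Lemma 2 is thus at most $\mathsf E[\phi_k-\Phi(k,k)]+K$, where $\phi_k=\Phi(k,k+L)$.

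We always have $\Phi(j,i)\ge\Phi(j-1,i)$. If $j\in\mathcal U$ and $i\le j+L$, then $j\notin B(j,i)$, so $\Phi(j,i)=\Phi(j-1,i)+\epsilon$. Setting $\phi_k=\chi(k+L)$ for $-L<k\le0$, we obtain
$$\Phi(k,k)\ge\phi_{k-L}+\epsilon\,\big|\mathcal U\cap(k-L,k]\big|.$$
The differences $\phi_k-\phi_{k-L}$ telescope, and $0\le\phi_k\le\chi(n+L)+\log(1+\sum_j|x_j|^2)$. Hence
$$\sum_{k=1}^n\mathsf E[\phi_k-\Phi(k,k)]\le n\chi L-\epsilon L\,\mathsf E|\mathcal U|+o(n).\tag{17}$$
The terms in $\mathsf E|\mathcal U|$ in (16) and (17) cancel, which leaves
$$C(\mathrm{SNR})\le\frac{\chi}{\chi+\epsilon}M+K.$$
Letting $\epsilon\uparrow\eta$ proves the converse. This argument applies to all stationary fading with $\eta>0$.

### B. Direct Part

We may assume $0<\eta<\infty$. Fix a rational $\theta$ with $\chi/(\chi+\eta)<\theta<1$, and an integer $L$ such that $p=\theta L$ is an integer. Constants may now depend on $\theta$ and $L$.

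Divide time into frames of length $L$. The first $p$ inputs of each frame are *active*, and the others are zero. The active inputs are IID circularly-symmetric Gaussians of variance SNR. Put $W=\lceil M/\chi\rceil$, with $M$ so large that $W>L$.

Consider a frame that starts after time $W$, and relabel its times as $0,\dots,L-1$. Let $\mathbf X$ be its active inputs, $\mathbf Y$ its outputs, and $\mathbf X_-$ all earlier inputs. By (12) and the chain rule, it suffices to bound
$$I(\mathbf X;\mathbf Y|\mathbf X_-,\mathbf A)=h(\mathbf Y|\mathbf X_-,\mathbf A)-h(\mathbf Y|\mathbf X,\mathbf X_-,\mathbf A)\tag{18}$$
from below, uniformly over these frames.

Each output contains at most $\theta W+L$ active inputs with delay less than $W$. Given their fading, the remainder has bounded mean power. Thus
$$h(\mathbf Y|\mathbf X,\mathbf X_-,\mathbf A)\le L\theta\eta M/\chi+K.\tag{19}$$
We show that the first entropy in (18) is nearly $LM$.

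*The first $L$ paths.* Condition on the amplitudes and fading of the paths $\ell<L$. This cannot increase the entropy. Up to a known shift,
$$\mathbf Y=\mathsf T\mathbf X+\mathbf S+\mathbf Z,\qquad S_k=\sum_{\ell\ge L}\rho^{\ell/2}A_\ell G_k^{(\ell)}X_{k-\ell}.$$
Here $\mathsf T$ is the $L\times p$ matrix with entries $H_k^{(k-j)}$ for $j\le k$ and zeros elsewhere. Let $D$ be the largest corank of a submatrix formed by $p$ rows of $\mathsf T$. We claim that
$$\mathsf ED=O(\sqrt L),\tag{20}$$
with an implied constant that depends only on the law of $G_0$.

We use Odlyzko's argument [15]. Let $q<1$ be the largest atom of that law. Fix $\mathbf A$, and expose $p$ given rows in increasing order. The $h$-th row has at least $h$ independent random entries, and the earlier rows are supported within these positions.

Suppose that this row is the $i$-th to depend linearly on its predecessors. It then lies in a given subspace of codimension at least $i$. So $i$ of its entries are determined by the others, which has probability at most $q^i$. A union bound over the row sets and the positions of the dependent rows gives $\Pr(D\ge t)\le4^Lq^{t(t+1)/2}$. This proves (20).

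Now fix $\mathsf T$. Until (24), constants may also depend on $\mathsf T$. Let $h_{\mathsf T}\ge0$ be the resulting conditional entropy of $\mathbf Y$.

Let $G'$ be an independent copy of the fading of the paths $\ell\ge L$, and let $\mathsf E'$ and $\Pr'$ refer to $G'$. Define the matrix
$$\Delta_{k\ell}=\rho^{\ell/2}\big(G_k^{(\ell)}-G_k'^{(\ell)}\big)X_{k-\ell},\qquad0\le k<L,\quad\ell\ge L.$$
As in Lemma 1, Jensen's inequality gives
$$h_{\mathsf T}\ge-\mathsf E\log\mathsf E'[\psi],\qquad\psi=\mathsf E\Big[\varphi_L\big(\mathsf T(\mathbf X-\mathbf X')+\Delta\mathbf A_{\ge L}+\mathbf Z\big)\,\Big|\,G,G'\Big].\tag{21}$$
Here $\varphi_L$ is the density of $\mathbf Z$, and $\mathbf X'$ is an independent copy of $\mathbf X$.

Let $\Gamma$ be any $L\times L$ minor of $[\sqrt{\mathrm{SNR}}\,\mathsf T,\ \Delta,\ \mathsf I]$. Its columns multiply independent variables of bounded density. Integrating over these variables gives $\psi\le K\,\mathsf E[\min\{1,|\Gamma|^{-2}\}\,|\,G,G']$. It remains to choose the minor.

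*Where $G$ and $G'$ first differ.* Put
$$\zeta(g)=-\log\max\{\delta,\Pr(|G_0-g|\le\delta)\}.$$
As $\delta\downarrow0$ we have $\mathsf E\zeta(G_0)\uparrow\eta$. By the choice of $\theta$, we can fix $0<\delta<1$ with $\theta\,\mathsf E\zeta(G_0)>(1-\theta)\chi$.

For $k=0,\dots,L-1$ in turn, let $\ell_k$ be the least $\ell\in[L,W)$ such that:

- $X_{k-\ell}$ is active;
- $|\ell-\ell_{k'}|\ge L$ for all $k'<k$;
- $|G_k^{(\ell)}-G_k'^{(\ell)}|>\delta$.

If there is no such $\ell$, put $\ell_k=W$. Define
$$R=\sum_{k=0}^{L-1}\ \max_{L\le t\le W}\Big\{(1-\theta)\chi t-\sum_{\substack{L\le\ell<t\\ X_{k-\ell}\text{ active}}}\zeta\big(G_k^{(\ell)}\big)\Big\}.$$
The terms $\zeta(G_k^{(\ell)})$ are bounded and IID, and the expression in braces has negative drift. Hoeffding's inequality therefore gives $\mathsf ER\le K$.

The separation condition excludes at most $2L^2$ delays in each row. At every other active delay in $[L,\ell_k)$, the two fading values must lie within $\delta$ of each other. Hence each possible value of $(\ell_0,\dots,\ell_{L-1})$ has probability
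$$\Pr{}'(\ell_0,\dots,\ell_{L-1})\le K\,2^{R-(1-\theta)\chi\sum_k\ell_k}.\tag{22}$$

*The minor.* Take the $p$ rows with the largest $\ell_k$. They contain a set $\mathcal K$ of $p-D$ rows on which some $p-D$ columns of $\mathsf T$ form an invertible matrix. Select these columns. For each $k\notin\mathcal K$, select column $\ell_k$ of $\Delta$ if $\ell_k<W$, and column $k$ of $\mathsf I$ otherwise.

By the separation condition, no input appears twice in the selected columns of $\Delta$. So $\Gamma$ is affine in each normalized input $X_j/\sqrt{\mathrm{SNR}}$. Consider the product of the normalized inputs at the positions $(k,\ell_k)$ with $k\notin\mathcal K$ and $\ell_k<W$. Its coefficient in $\Gamma$ has squared modulus at least
$$K^{-1}\,2^{LM-\chi\sum_{k\notin\mathcal K}\ell_k}\ \ge\ K^{-1}\,2^{LM-\chi DW-(1-\theta)\chi\sum_k\ell_k}.$$
The inequality holds because the $L-p$ smallest $\ell_k$ sum to at most $(1-\theta)\sum_k\ell_k$.

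Let $0<\beta<1$. A standard complex Gaussian $N$ satisfies $\mathsf E|uN+u'|^{-2\beta}\le K|u|^{-2\beta}$ uniformly in $u'$. Apply this to the inputs in the above product, one at a time. Since $\min\{1,|\Gamma|^{-2}\}\le|\Gamma|^{-2\beta}$, we obtain
$$\psi\le K\,2^{-\beta\left(LM-\chi DW-(1-\theta)\chi\sum_k\ell_k\right)}.\tag{23}$$
There are at most $W^L$ values of $(\ell_0,\dots,\ell_{L-1})$. Combining (21)–(23) therefore gives
$$h_{\mathsf T}\ge\beta(LM-\chi DW)-L\log W-K.\tag{24}$$

This bound does not depend on the frame. Since $h_{\mathsf T}\ge0$, Fatou's lemma lets us average over $\mathsf T$ as $M\to\infty$. Letting $\beta\uparrow1$ and using (18) and (19), we find
$$\liminf_{\mathrm{SNR}\to\infty}\frac{C(\mathrm{SNR})}{\log\mathrm{SNR}}\ge1-\frac{\mathsf ED}L-\frac{\theta\eta}\chi.$$
By (20), the middle term vanishes as $L\to\infty$. Letting $\theta\downarrow\chi/(\chi+\eta)$ then proves Theorem 2. ∎

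*Note.* The upper bounds in both theorems, and the direct part of Theorem 2, use the density of the amplitudes $A_\ell$. The upper bounds also require that the transmitter not know them. We have not determined whether a transmitter that knows the amplitudes exactly can do better by creating arithmetic relations among its echoes.
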